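# The Number of Breakpoints in Parametric Portfolio Selection with N Groups and Positive Loadings, With and Without Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's complementarity algorithm finds a portfolio of maximum Sharpe ratio by following a piecewise affine path. We determine the worst-case order of the number of breakpoints of this path for $n$ assets with positive loadings in a fixed number $N$ of groups, when short sales are forbidden. Without upper bounds on the holdings, the order is $n^{\lceil N/2\rceil+1}$ for $N\ge2$. With arbitrary upper bounds, it is $n^{N+2}$ for $N\ge1$. Equal bounds $\kappa/n$, for any fixed $\kappa>1$, already allow $\Omega(n^N)$ breakpoints.

---

An investor who has access to a risk-free asset and may not sell short chooses the proportions $x'$ of $n$ risky assets by solving

$$\text{maximize }\ \mu^Tx'/(x'^TVx')^{1/2}\quad\text{subject to}\quad e^Tx'=1,\quad 0\le x'\le d .$$

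The vector $\mu$ holds the expected excess returns, the covariance matrix $V$ is positive definite, and $e=(1,\dots,1)^T$. We call the upper bounds $d_i>0$ *caps*.

In the *$N$-group model*, asset $i$ belongs to a group $g(i)\in\{1,\dots,N\}$, and

$$V=\operatorname{diag}(\sigma_i)+FCF^T .$$

Here $\sigma_i>0$, the matrix $C$ is symmetric of order $N$, and row $i$ of $F$ has the *loading* $f_i$ in column $g(i)$ and zeros elsewhere. We call the model *positive* if all $f_i>0$. For $N=1$ this includes the single-index model with positive betas. A positive model with $\sigma_i=f_i^2$ is a *block-correlation model*: the correlation of two distinct assets depends only on their groups. This is the multi-group model of Elton, Gruber and Padberg [2], who also studied caps [3].

Pang [11] corrected the optimality conditions of [3] and solved the problem by parametric principal pivoting. He showed that caps add little to the cost of one pivot. On random $N$-group models with $d_i=1.75/n$, his algorithm took about $2n$ pivots. He gave no estimate of the worst case.

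For unrestricted matrices, exponentially long paths were constructed by Murty [10], Fathi [4], Gärtner, Jaggi and Maria [5], and Mairal and Yu [6]. Recent work on the critical line algorithm [13] still quotes general examples of this kind for the worst case. They do not give the growth in $n$ when $N$ is fixed. In the other direction, Pang and Chandrasekaran [12] obtained a linear number of pivots for matrices that admit a special parametric vector. We know of no earlier tight estimate for $N\ge2$ groups, or for one group with caps.

This paper gives such estimates. For positive models with $N$ fixed, the largest possible number of breakpoints on Pang's path is as follows.

| | $N=1$ | $N\ge2$ |
|---|---|---|
| No caps | at most $2n$ | $\Theta(n^{\lceil N/2\rceil+1})$ |
| Arbitrary caps | $\Theta(n^3)$ | $\Theta(n^{N+2})$ |

Thus caps double the exponent when $N$ is even. Without caps, positivity confines the path to the boundary of a convex polyhedron, and caps remove this restriction. Most of the increase already occurs for block-correlation models with the equal caps of Pang's experiments, where we obtain $\Omega(n^N)$.

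The constructions repeat one long path many times. This device is familiar from deformed products [1] and from the folding constructions for neural networks [9]. Lemma 3 extracts digits with a symmetric matrix, in the spirit of the analog-to-digital converter of Tank and Hopfield [14]. The work here is to reach the exact exponents with only one positive loading per asset.

Section 1 reduces the counting to finite systems of equations. Sections 2, 3 and 4 treat no caps, equal caps and arbitrary caps, in that order. A scaling argument needed in Section 4 is left to the Appendix.

## 1. THE PARAMETRIC PATH

We write $e_g$ for a unit vector, $y_+$ for $\max\{y,0\}$, and $\operatorname{med}$ for the median of three numbers. Constants in asymptotic notation may depend on $N$.

Pang's parametric complementarity problem consists of the Kuhn–Tucker conditions of

$$\text{minimize }\ \tfrac12x^TVx-(\mu-\lambda e)^Tx\quad\text{subject to}\quad 0\le x\le(e^Tx)\,d. \tag{1}$$

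Its solution $x(\lambda)$ is unique and continuous in $\lambda\in\mathbb R$. The algorithm follows it from large $\lambda$ down to $0$. A *breakpoint* is a value of $\lambda$ with no neighborhood on which $x(\cdot)$ is affine. The *pattern* of $x(\lambda)$ is the set of constraints of (1) that it satisfies with equality.

Adding a constant to every $\mu_i$ translates the path in $\lambda$. In any example we may therefore make all $\mu_i$ and all breakpoints positive. A basis represents $x(\lambda)$ by a single affine formula, so the algorithm then makes at least one pivot per breakpoint, however it breaks ties.

We shall work with the system

$$x_i=\operatorname{med}\Big\{0,\ \frac{\mu_i+\tau-f_it_{g(i)}}{\sigma_i},\ d_is\Big\},\qquad s=e^Tx,\qquad t=CF^Tx. \tag{2}$$

Without caps, the third argument of the median is $+\infty$.

**Lemma 1.** (a) A vector $x\ge0$ equals $x(\lambda)$ for some $\lambda$ if and only if it solves (2) for some $\tau$. Without caps, $\tau=-\lambda$.

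(b) The numbers $B$ of breakpoints and $P$ of patterns satisfy $B+1\le P\le2B+1$.

*Proof.* (a) Let $y\ge0$ be the multipliers of the caps, and put $\tau=d^Ty-\lambda$. The Kuhn–Tucker conditions require $Vx-\mu-\tau e+y$ to be nonnegative and complementary to $x$, and $y$ to be complementary to $sd-x$. These conditions imply (2). Conversely, given (2), they hold with $y_i=(\mu_i+\tau-f_it_{g(i)}-\sigma_id_is)_+$ and $\lambda=d^Ty-\tau$.

(b) A convex combination of two Kuhn–Tucker points with the same pattern is another such point. Hence each pattern occupies an interval on which $x(\cdot)$ is affine, and $B\le P-1$. On an open interval without breakpoints, each slack is affine and nonnegative, so it is identically zero or everywhere positive. This gives $P\le2B+1$. ∎

To obtain a lower bound, it therefore suffices to exhibit finitely many solutions of (2) with different patterns. These solutions are unaffected by additional assets with very negative $\mu_i$. Such assets can fill empty groups, form new uncorrelated groups, or bring the number of assets up to $n$.

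Our equations will be linear in the unknowns and in certain *terms*. Each term is a maximum, minimum or median of affine functions of the unknowns. Suppose that at a solution no two arguments of any term are equal. Then each term selects one argument, and this *selection* turns the system into an affine one near the solution. We call the solution *regular* if that affine system has full row rank.

**Lemma 2.** Finitely many regular solutions persist, with the same selections, under every sufficiently small change of the coefficients. Their displacement tends to zero with the change.

*Proof.* Choose a nonsingular square submatrix that uses all rows, and fix the unknowns outside it. The remaining unknowns depend continuously on the coefficients, so strict inequalities are preserved. ∎

Throughout, $k$ is a positive integer and sums over $l$ run from $1$ to $k$. We use the staircase

$$\Psi(y)=\sum_l\operatorname{med}\{0,\,y-2l+\tfrac32,\,1\}=\sum_l\big[(y-2l+\tfrac32)_+-(y-2l+\tfrac12)_+\big].$$

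If $j\in\{0,\dots,k\}$ and $|y-2j|<\frac12$, then $\Psi(y)=j$ and no term has a tie.

## 2. THE MODEL WITHOUT UPPER BOUNDS

**Theorem 1.** Fix $N\ge2$. The largest number of breakpoints of a positive $N$-group model with $n$ assets and no caps is $\Theta(n^{\lceil N/2\rceil+1})$. This order is attained by block-correlation models with $C$ positive definite. For $N=1$, a positive model without caps has at most $2n$ breakpoints.

*Remark.* If the parametric vector $e$ in the objective of (1) is replaced by $f=(f_i)$, the lines in the proof below become parallel. The same proof then gives $O(n^{\lceil N/2\rceil})$ breakpoints. For positive models with $N\ge2$ and no caps, Pang's choice of vector thus loses a factor of order at least $n$ in the worst case.

*Proof of the upper estimates.* Put

$$H_g(\tau,t_g)=\sum_{g(i)=g}\frac{f_i}{\sigma_i}(\mu_i+\tau-f_it_g)_+ .$$

This function is convex because $f_i>0$. By Lemma 1, the points $(\tau,z)$ with $z=F^Tx(-\tau)$ are exactly the solutions of $z_g=H_g(\tau,(Cz)_g)$, $g=1,\dots,N$.

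The function $H_g$ is affine on each cell of the arrangement of the lines $\mu_i+\tau=f_it_g$, $g(i)=g$. List in increasing order, with repetitions, the $\tau$-coordinates of all crossing pairs of lines from a common group. Cut the $\tau$-axis at every $n$th entry. There are fewer than $n/2$ cuts, and each resulting open interval $J$ contains fewer than $n$ entries.

A line inserted in the strip over $J$ adds at most one cell, plus one for each earlier line that it crosses there. The $N$ arrangements therefore have at most $N+2n$ cells over $J$ in total. On the strip, $H_g$ is the maximum of its affine pieces. Consequently

$$K_J=\{(\tau,z):\ \tau\in\bar J,\ \ z_g\ge H_g(\tau,(Cz)_g)\text{ for all }g\}$$

is a polyhedron in $\mathbb R^{N+1}$ defined by at most $2n+N+2$ inequalities.

We claim that every breakpoint with $\tau\in J$ gives a vertex of $K_J$. Otherwise its point $(\tau,z)$ is the midpoint of a segment in $K_J$. Each convex function $H_g-z_g$ is nonpositive on the segment and zero at the midpoint, so it vanishes on the segment. The segment thus lies on the path. Since $\tau$ determines $z$, the segment is parametrized by $\tau$. On it, the functions $f_ix_i$ of group $g$ are convex and have the affine sum $z_g$. Each is therefore affine, a contradiction.

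By the upper bound theorem [8], a polyhedron defined by $m$ inequalities in fixed dimension $D$ has $O(m^{\lfloor D/2\rfloor})$ vertices. Each interval $J$ thus contributes $O(n^{\lceil N/2\rceil})$ breakpoints. Summing over the intervals and adding the cuts gives the estimate.

For $N=1$, use $J=\mathbb R$. Each breakpoint gives an extreme point of the planar convex set $K_J$, and this point lies on one of the $n$ lines $\mu_i+\tau=f_iCz$. A line contains at most two extreme points. ∎

*Proof of the lower estimate.* Consider systems in $(\tau,t)$ of the form

$$t=Cz,\qquad z_g=\sum_{g(i)=g}(a_i\tau+b_i-t_g)_+, \tag{3}$$

with $a_i\ge0$ and $C$ positive semidefinite. Empty groups are allowed. By Lemma 2, we can make all $a_i$ positive and $C$ positive definite while keeping any finite family of regular solutions. System (3) is then (2) for the block-correlation model with $f_i=1/a_i$ and $\mu_i=b_i/a_i$, and its $i$th term is $f_ix_i$.

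It suffices to obtain $k^{\lceil N/2\rceil+1}$ regular solutions with different selections, using $O(k)$ terms. We call a regular solution of the square system consisting of (3) and $t_N=0$ a *crossing*. Crossings are counted by their selections.

*Step 1. Three groups with $6k$ terms and $k^2$ crossings.* Let

$$C=\varepsilon\,(1,-1,0)^T(1,-1,0)+(2,-1,-1)^T(2,-1,-1).$$

With $y=t_2$, the equations for a crossing are equivalent to $t_1=-y$, $t_3=0$ and

$$y=\varepsilon(z_2-z_1),\qquad 2z_1-z_2-z_3=0. \tag{4}$$

For each $l$, give group 1 the term $(\frac32-2l-t_1)_+$, and give group 2 two copies of $(2l-\frac12-t_2)_+$. Call the two sums $B_1(y)$ and $B_2(y)$. Then

$$2B_1(y)-B_2(y)=2\Psi(y)+2ky-k(2k+1).$$

For $i=1,\dots,k$, put $u_i=\tau-4ki$, and call $0\le u_i\le3k$ the $i$th window. Define $L_{g,0}=0$ and

$$L_{1,i}=0,\qquad L_{2,i}=u_i/\varepsilon,\qquad L_{3,i}=(3i+2k+1-1/\varepsilon)u_i-k(2k+1).$$

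Give each group $g$ the $k$ further terms

$$\big(\Lambda(u_i+\tfrac12)+L_{g,i}-L_{g,i-1}-t_g\big)_+,\qquad i=1,\dots,k.$$

For a given $\varepsilon$, take $\Lambda$ large. These terms then have positive slopes in $\tau$. In window $i$, for $|t_g|\le3k$, exactly the first $i$ of them are positive and none has a tie. Their sum is $\Gamma_i(\tau)+L_{g,i}-it_g$, where $\Gamma_i$ does not depend on $g$.

The function $\Gamma_i$ cancels from (4), which becomes

$$y=u_i+\varepsilon\big(B_2(y)-B_1(y)-2iy\big),\qquad 2\Psi(y)-u_i+(3i+2k)(y-u_i)=0 .$$

These equations do not involve $\Lambda$. At $\varepsilon=0$ they have the regular solutions $u_i=y=2j$, $j=1,\dots,k$. Lemma 2 gives $k^2$ crossings for small $\varepsilon>0$.

Now delete group 3 and the second summand of $C$. The same points $(\tau,t_1,t_2)$ are regular solutions of (3) with two groups, and their selections still determine $i$ and $j$. This settles $N=2$.

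*Step 2. From $M$ crossings to $kM$ regular solutions.* At a crossing, the Jacobian of (3) with respect to $(\tau,t_1,\dots,t_{N-1})$ is nonsingular. We may therefore prescribe any small value of $t_N$, add any small constant to $z_N$, and solve for the other unknowns with the same selection.

Add to group $N$ the terms $(-t_N-\delta(2l-\frac32))_+$, with $\delta>0$ small. Prescribe $t_N=-2\delta j$ for $j=1,\dots,k$. Exactly $j$ new terms are positive, and their sum tends to zero with $\delta$. Each crossing thus yields $k$ regular solutions of (3), and all $kM$ selections differ.

*Step 3. From $M$ crossings with $N$ groups to $kM$ crossings with $N+2$ groups.* Replace each term $(a\tau+b-t_N)_+$ of group $N$ by two copies of $(\frac12a\tau+\frac12b-t_N)_+$. This changes nothing when $t_N=0$, so the crossings remain.

Move one copy of each pair to a new group $N+1$. Form $C'$ by repeating the last row and column of $C$. The new system is equivalent to the old one, with $t_{N+1}=t_N$ and with $z_N+z_{N+1}$ in place of $z_N$.

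Add the terms $(-t_N-\delta(2l-\frac32))_+$ to group $N$, and the terms $(-t_{N+1}-\delta(2l-\frac12))_+$ to group $N+1$. The paired terms cancel in the difference, so

$$z_N-z_{N+1}=\delta\,\Psi(-t_N/\delta).$$

Finally, append an empty group $N+2$. Use the positive semidefinite matrix $(C'\oplus0)+cc^T$, where the vector $c$ is defined by

$$c^Tz=2(z_N-z_{N+1})+\sum_{h\le N+1}C'_{Nh}z_h+z_{N+2}.$$

The last equation of (3) now reads $t_{N+2}=c^Tz$. When $t_{N+2}=0$, the summand $cc^T$ drops out of the other equations. The equations for a new crossing are therefore those for $C'$, together with

$$2\delta\,\Psi(-t_N/\delta)+t_N=0 .$$

Near $t_N=-2\delta j$, this equation is exactly $t_N=-2\delta j$. As in Step 2, for small $\delta$ each old crossing and each $j\in\{1,\dots,k\}$ give a solution without ties. It is the only solution of its square affine system, so it is regular.

For $N=2m+1$, apply Step 1, then Step 3 a total of $m-1$ times, and then Step 2. This gives $k^{m+2}$ selections with $O(k)$ terms. For $N=2m+2\ge4$, add an unused group. In both cases $m+2=\lceil N/2\rceil+1$. ∎

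## 3. A MODEL WITH EQUAL UPPER BOUNDS

Let $C^*$ be the matrix of order $N$ with

$$C^*_{gg}=2,\qquad C^*_{gh}=4(-5)^{-|g-h|}\quad(g\ne h).$$

In a block-correlation model with this matrix, the correlation is $2/3$ within a group and $\frac43(-5)^{-|g-h|}$ between groups. These values do not depend on $n$.

**Theorem 2.** Suppose that $N(k+1)<Q<n-Nk$. There is a block-correlation model with $n$ assets, matrix $C^*$ and all caps equal to $1/Q$ that has at least $((k+1)^N-1)/2$ breakpoints. In particular, for fixed $N$ and $\kappa>1$, the caps $\kappa/n$ allow $\Omega(n^N)$ breakpoints.

*Remark.* The largest group problem in [11] has $n=2000$, $N=20$ and caps $1.75/n$, and it took 4163 pivots. For these values of $n$, $N$ and $d$, the theorem applies with $k=42$. It gives an instance, with groups of unequal size, that needs more than $10^{32}$ pivots.

We first record the properties of $C^*$. Put $q^*_g=4(-5)^{1-g}$ and $\delta_g=(50k)^{-g}$.

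**Lemma 3.** (a) The matrix $C^*$ is strictly diagonally dominant. All entries of $(C^*)^{-1}$ and $(C^*)^{-1}q^*$ are positive.

(b) For $j_1,\dots,j_N\in\{0,\dots,k\}$, put $w_g=j_g\delta_g$, $u=\sum_h(-5)^{h-1}w_h$ and $Y=uq^*-C^*w$. Then $|u|\le1/45$, $Y_N=2w_N$, and $|Y_g-2w_g|<\delta_g/2$ for all $g$.

*Proof.* (a) The off-diagonal entries of a row have absolute sum less than $8\sum_{m\ge1}5^{-m}=2$.

The matrix $R=((-5)^{-|g-h|})$ has a tridiagonal inverse $T$, with diagonal entries in $[1,26/24]$ and adjacent entries $5/24$. Since $C^*=4R-2I$, we have $(C^*)^{-1}=\frac12(2I-T)^{-1}T$. The matrix $2I-T$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore positive, and so is $(C^*)^{-1}$. The last assertion follows from $q^*=C^*e_1+2e_1$.

(b) The coefficient of $w_h$ in $Y_g$ is $4(-5)^{h-g}-C^*_{gh}$. It is $0$ for $h<g$, is $2$ for $h=g$, and has absolute value below $4\cdot5^{h-g}$ for $h>g$. Hence $Y_N=2w_N$ and

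$$|Y_g-2w_g|\le4k\delta_g\sum_{m\ge1}(10k)^{-m}\le\tfrac49\delta_g .$$

Likewise $|u|\le\frac k5\sum_{m\ge1}(10k)^{-m}\le\frac1{45}$. ∎

*Proof of the theorem.* Suppose that $\gamma>0$ and

$$X_i=\operatorname{med}\Big\{0,\ \frac{\gamma\mu_i-\theta-f_it_{g(i)}}{f_i^2},\ 1\Big\},\qquad e^TX=Q,\qquad t=C^*F^TX. \tag{5}$$

Then $x=X/\gamma$ solves (2) with $\tau=-\theta/\gamma$. We shall exhibit $(k+1)^N$ solutions of (5) with different patterns. For a small $\eta>0$, take three families of assets.

1. Each group $g$ has $k$ assets, indexed by $l$, with $f=\delta_g$ and $\mu=\delta_gq^*_g/\eta-\delta_g^2(2l-\frac32)$.
2. Each group $g$ has one asset with $f=((C^*)^{-1}q^*)_g/\eta$ and a large $\mu$, to be chosen last.
3. Group 1 has $m=n-N(k+1)$ further assets, with $f=\eta^2$ and $\mu=0$.

Fix $j_1,\dots,j_N$, and take $w,u,Y$ from Lemma 3. In the first family, set $X=1$ for $l\le j_g$ and $X=0$ otherwise. In the second, set $X=1$. In the third, give every asset the value

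$$\bar X=\Big(Q-N-\sum_gj_g\Big)\Big/m .$$

The hypothesis on $Q$ gives $0<\bar X<1$. We have $e^TX=Q$ and $t=q^*/\eta+C^*w+O(\eta^2)$ as $\eta\to0$.

Choose $\gamma=1+\eta u$ and $\theta=-\eta^2t_1-\eta^4\bar X=O(\eta)$. Then (5) holds for the third family. For the first family, the middle argument in (5) is

$$Y_g/\delta_g-2l+\tfrac32+O(\eta).$$

For small $\eta$, Lemma 3 shows that this exceeds $1$ when $l\le j_g$ and is negative when $l>j_g$. One value of $\eta$ serves for all choices of the $j_g$. Sufficiently large returns in the second family then make (5) hold there as well. Lemma 1 completes the proof. ∎

## 4. THE MODEL WITH ARBITRARY UPPER BOUNDS

**Theorem 3.** Fix $N\ge1$. Every $N$-group model with $n$ assets and caps has $O(n^{N+2})$ breakpoints. For every $k$, there is a positive model with caps, with $C$ positive definite and $n=(3N+2)k+1$, that has at least $(k^{N+2}-1)/2$ breakpoints.

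*Remark.* The upper estimate is a standard count of the faces of an arrangement. It allows loadings of both signs, as in the test problems of [11]. The point of the theorem is that positive loadings attain this order once caps are present.

The construction is easier to describe in an auxiliary system. Its unknowns are $\tau,p\in\mathbb R$ and $t\in\mathbb R^N$, and its terms are indexed by disjoint sets $I_0,\dots,I_N$:

$$p=p_0+\sum_{i\in I_0}\varphi_i,\qquad t=t^0+C\sum_{g=1}^Ne_g\sum_{i\in I_g}\pi_i\varphi_i. \tag{6}$$

Each term is of one of two kinds:

$$\varphi_i=\operatorname{med}\{0,\ell_i,h_i\}\ \ \text{(first kind)},\qquad \varphi_i=\min\{\ell_i,h_ip\}\ \ \text{(second kind)}.$$

Here $\ell_i=a_i\tau+b_i$ for $i\in I_0$, and $\ell_i=a_i\tau+b_i-\omega_it_g$ for $i\in I_g$ with $g\ge1$. We require $h_i>0$ and $a_i,\omega_i,\pi_i\ge0$. The following lemma is proved in the Appendix.

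**Lemma 4.** Let $C$ be positive definite, and let the $h_i$ of the terms of the second kind in $I_0$ have sum less than $1$. Suppose that (6) has $P$ regular solutions with different selections. Then some positive model with caps and with matrix $C$ has at least $P$ patterns. It has one asset for each term, and one more.

*Proof of the theorem.* If $x(\lambda)\ne0$, then (2) shows that its pattern is determined by the signs of the $2n$ affine functions

$$\mu_i+\tau-f_it_{g(i)},\qquad \mu_i+\tau-f_it_{g(i)}-\sigma_id_is$$

of $(\tau,s,t)\in\mathbb R^{N+2}$. An arrangement of $2n$ hyperplanes in this space has $O(n^{N+2})$ faces. Lemma 1 gives the upper estimate.

The lower estimate takes three steps.

*Step 1. The system.* Let $D=\operatorname{diag}(1,\dots,1,-1)$, and put

$$C=DC^*D,\qquad q=Dq^*,\qquad v=-C^{-1}e_N,\qquad \beta=C^{-1}q .$$

By Lemma 3(a), $C$ is positive definite, $Ce>0$, $v_g>0$ for $g<N$, and $v_N<0$. For $\varepsilon>0$, define

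$$v'=v-\varepsilon\beta,\qquad \gamma_g=\frac{v'_g}{2k}\ \ (g<N),\qquad \gamma_N=-\frac{v'_N}{k},\qquad \nu_g=\frac{\varepsilon\beta_g}{\gamma_g}.$$

Fix $\varepsilon$ so small that $\gamma_g>0$ and $\varepsilon+|\nu_g|<\frac14$ for all $g$.

Let $\rho(\tau)$ be a continuous zigzag with $k$ pieces. The pieces have slopes $\frac14$ and $-\frac14$ alternately, and each has range $[0,k+1]$. Put $m(r)=\sum_l\min\{r,l-\frac12\}$. Consider the following system in $\tau,r\in\mathbb R$ and $y\in\mathbb R^N$:

$$r=\rho(\tau)+\frac{m(r)}{2k},\qquad y=-Cz, \tag{7}$$

where

$$z_g=v'_g\rho(\tau)+\gamma_g\sum_l\min\{r,\,l-\tfrac12+\nu_g\}+\varepsilon\delta_g\Psi\Big(\frac{y_g}{\varepsilon\delta_g}\Big)\qquad(g<N),$$

$$z_N=2v'_N\rho(\tau)+\gamma_N\sum_l(y_N-l+\tfrac12+\nu_N)_+ .$$

*Step 2. Its solutions.* Choose $i,j,j_1,\dots,j_{N-1}\in\{1,\dots,k\}$. Put $w_g=j_g\delta_g$ for $g<N$, and $w_N=0$. Change variables by

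$$r=j+u,\qquad y=re_N+\varepsilon Y.$$

We work in the open region where $\tau$ is interior to the $i$th piece of $\rho$ and

$$|u|<\tfrac14,\qquad |Y_N|<1,\qquad |Y_g-2w_g|<\delta_g/2\quad(g<N).$$

No term has a tie in this region.

For $g<N$, the sum of minima in $z_g$ equals $m(r)+j\nu_g$. The first equation of (7) then gives

$$z_g=v'_gr+\varepsilon\beta_gj+\varepsilon w_g .$$

The sum in $z_N$ equals $kr-m(r)+j(\nu_N+\varepsilon Y_N)$. The first equation of (7) gives $kr-m(r)=k(2\rho-r)$, so

$$z_N=v'_Nr+\varepsilon\beta_Nj+\varepsilon\gamma_NjY_N .$$

Together these read $z=rv+\varepsilon(w-u\beta+\gamma_NjY_Ne_N)$. Since $Cv=-e_N$ and $C\beta=q$, system (7) is equivalent in the region to the affine system

$$\rho(\tau)=r-\frac{m(r)}{2k},\qquad Y=uq-Cw-\gamma_NjY_N\,Ce_N. \tag{8}$$

Prescribe $Y_N$. The last coordinate of (8) determines $u$, because $q_N\ne0$. The other coordinates determine $Y_1,\dots,Y_{N-1}$. The first equation determines $\tau$, because $\rho$ has nonzero slope. Thus (8) has full row rank.

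For $Y_N=0$, the values of $u$ and $Y$ are those of Lemma 3(b) with $j_N=0$. The sign change $D$ has no effect on them, because $w_N=Y_N=0$. They satisfy the inequalities defining the region. Moreover, $0<m(r)\le kr$ gives $0<r-m(r)/(2k)<k+1$, so $\tau$ is interior to its piece.

By continuity, there is a $\zeta>0$ such that the solution stays in the region for $Y_N=j'\zeta$, $j'=1,\dots,k$. One $\zeta$ serves for all choices of the other indices. We obtain $k^{N+2}$ regular solutions, indexed by $(i,j,j_1,\dots,j_{N-1},j')$.

To record $j'$ in the selection, add to $z_N$ the $k$ terms

$$\min\{y_N-\varepsilon\zeta(l-\tfrac12),\ r\},$$

each with coefficient zero. Such a term selects $r$ exactly when $l\le j'$, and it has no tie at any of our solutions.

*Step 3. Reduction to (6).* For a large $\Lambda$, make the invertible substitution

$$p=\tau+r,\qquad t=\Lambda\tau\,Ce-y .$$

The first equation of (7) becomes

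$$p=\big[\tfrac12\tau+\rho(\tau)\big]+\sum_l\min\Big\{\frac{\tau+l-\frac12}{2k},\ \frac p{2k}\Big\}.$$

The bracket is increasing and has $k$ affine pieces. On its domain, any such function is a constant plus $k$ terms of the first kind, one for each piece. The terms of the second kind in this equation have $\sum h_i=\frac12$.

The second equation of (7) becomes $t=C(z+\Lambda\tau e)$. We rewrite its parts as follows.

- We have $y_g=\Lambda(Ce)_g\tau-t_g$, and the coefficient of $\tau$ is positive. The terms of $\Psi$ are therefore of the first kind.
- Each positive part in $z_N$ may be replaced by a term of the first kind with $h_i$ large. This does not affect our finitely many solutions.
- Each minimum has the form $\min\{A,r\}=\min\{A+\tau,p\}-\tau$, which gives a term of the second kind.
- What remains of $z_g+\Lambda\tau$ depends only on $\tau$ and has the same $k$ pieces as $\rho$. It is increasing for large $\Lambda$, so it is a constant plus $k$ terms of the first kind.

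The system now has the form (6), with $2k$ terms in $I_0$ and $3k$ terms in each other $I_g$. The terms in $I_0$ determine $i$ and $j$. The staircases determine $j_1,\dots,j_{N-1}$, and the terms with coefficient zero determine $j'$. All $k^{N+2}$ selections are thus different, and Lemmas 4 and 1 finish the proof. ∎

Four remarks delimit these results.

1. The lower estimates hold for every method that visits all breakpoints of (1). Better linear algebra or tie-breaking cannot remove them. They do not apply to methods that compute $x(0)$ without following this path.

2. The upper estimates count breakpoints. They do not cover additional pivots caused by degeneracy.

3. If $x(\lambda)\ne0$ and $s=e^Tx(\lambda)$, then $x(\lambda)/s$ minimizes $\frac12x'^TVx'-\mu^Tx'/s$ over the feasible portfolios. Its pattern therefore occurs on the efficient frontier. By the argument of Lemma 1(b), the lower orders of growth also hold for Markowitz's critical line algorithm [7].

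4. The examples use data of widely different magnitudes, so they do not conflict with the averages observed in [11]. For equal caps $\kappa/n$, we have shown only that the exponent lies between $N$ and $N+2$.

## APPENDIX

*Proof of Lemma 4.* By Lemma 2, we may assume that every $a_i$ is positive, and that $\omega_i$ and $\pi_i$ are positive for $i\notin I_0$. Absorbing $\pi_i$ into its term, we may take $\pi_i=1$.

Let $\eta>0$ be small. For each term, define an asset and a scale $\xi_i$:

- For $i\in I_0$, use group 1, with $\xi_i=1$ and $f_i=\eta^2$.
- For $i\in I_g$ with $g\ge1$, use group $g$, with $\xi_i=\eta^2a_i/\omega_i$ and $f_i=\eta/\xi_i$.

Define its cap and a reference holding $\bar x_i$ according to the kind of the term:

- For the first kind, put $d_i=\eta\xi_ih_i$ and $\bar x_i=0$.
- For the second kind, put $d_i=\xi_ih_i$ and $\bar x_i=d_i/\eta$.

Add one more asset, indexed by $0$, to group 1, with

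$$\xi_0=1,\quad a_0=\eta,\quad b_0=p_0,\quad f_0=\eta^2,\quad d_0=2,\quad \bar x_0=\frac1\eta-\sum_{i\ne0}\bar x_i .$$

The hypothesis on the $h_i$ shows that $\eta\bar x_0$ tends to a limit in $(0,1]$ as $\eta\to0$. With $\bar t=CF^T\bar x-\eta t^0$, define for all assets

$$\sigma_i=\frac1{\xi_ia_i},\qquad \mu_i=f_i\bar t_{g(i)}+\sigma_i(\bar x_i+\xi_ib_i).$$

This is a positive model, and $V$ is positive definite.

In (2), substitute

$$x_i=\bar x_i+\xi_i\varphi_i,\qquad s=1/\eta+p,\qquad CF^Tx=\bar t+\eta t .$$

The middle argument of the median becomes $\bar x_i+\xi_i\ell'_i$, where

$$\ell'_i=a_i\tau+b_i-\eta a_if_it_{g(i)} .$$

For $i\in I_g$ with $g\ge1$, we have $\eta a_if_i=\omega_i$, so $\ell'_i=\ell_i$. For $i\in I_0$, the coefficients of $\ell'_i$ tend to those of $\ell_i$. Those of $\ell'_0$ tend to those of the constant $p_0$.

For the two kinds of terms, (2) now reads

$$\varphi_i=\operatorname{med}\{0,\ \ell'_i,\ h_i(1+\eta p)\},\qquad \varphi_i=\operatorname{med}\{-h_i/\eta,\ \ell'_i,\ h_ip\},$$

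respectively. The equations for $s$ and $CF^Tx$ read

$$p=\varphi_0+\sum_{i\in I_0}\varphi_i+\sum_{g\ge1}\sum_{i\in I_g}\xi_i\varphi_i,$$

$$t=t^0+C\sum_{g\ge1}e_g\sum_{i\in I_g}\varphi_i+\eta\Big(\varphi_0+\sum_{i\in I_0}\varphi_i\Big)Ce_1 .$$

For the moment, replace each median of the second kind by $\min\{\ell'_i,h_ip\}$, and set $\varphi_0=\ell'_0$. As $\eta\to0$, the coefficients of the resulting system tend to those of (6). By Lemma 2, for small $\eta$ it has $P$ regular solutions with the given selections, and these remain bounded.

At these solutions the omitted bounds are slack. Indeed, $-h_i/\eta\to-\infty$. Also $\eta s\to1$ and $\eta x_0$ tends to a number in $(0,1]$, so $0<x_0<d_0s$. We have therefore obtained $P$ solutions of (2) with $s>0$.

Since there are no ties, each selection specifies whether the corresponding asset is at zero, at its cap, or strictly between the two. The $P$ patterns are thus different. ∎

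## REFERENCES

[1] N. Amenta and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes," *Contemporary Mathematics* 223, 57–90 (1999).

[2] E. J. Elton, M. J. Gruber and M. W. Padberg, "Simple Rules for Optimal Portfolio Selection: The Multi-Group Case," *Journal of Financial and Quantitative Analysis* 12, 329–344 (1977).

[3] E. J. Elton, M. J. Gruber and M. W. Padberg, "Simple Criteria for Optimal Portfolio Selection with Upper Bounds," *Operations Research* 25, 952–967 (1977).

[4] Y. Fathi, "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices," *Mathematical Programming* 17, 335–344 (1979).

[5] B. Gärtner, M. Jaggi and C. Maria, "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry* 3, 168–195 (2012).

[6] J. Mairal and B. Yu, "Complexity Analysis of the Lasso Regularization Path," *Proceedings of the 29th International Conference on Machine Learning* (2012), arXiv:1205.0079.

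[7] H. Markowitz, "The Optimization of a Quadratic Function Subject to Linear Constraints," *Naval Research Logistics Quarterly* 3, 111–133 (1956).

[8] P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope," *Mathematika* 17, 179–184 (1970).

[9] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio, "On the Number of Linear Regions of Deep Neural Networks," *Advances in Neural Information Processing Systems* 27 (2014).

[10] K. G. Murty, "Computational Complexity of Complementary Pivot Methods," *Mathematical Programming Study* 7, 61–73 (1978).

[11] J. S. Pang, "A Parametric Linear Complementarity Technique for Optimal Portfolio Selection with a Risk-Free Asset," Management Sciences Research Report No. 428, Carnegie-Mellon University (1979).

[12] J. S. Pang and R. Chandrasekaran, "Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm," *Mathematical Programming Study* 25, 13–27 (1985).

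[13] T. Schmelzer, "cvxcla: An Operator-Based Critical Line Algorithm for the Exact Mean-Variance Frontier," arXiv:2612.22982 (2026).

[14] D. W. Tank and J. J. Hopfield, "Simple 'Neural' Optimization Networks: An A/D Converter, Signal Decision Circuit, and a Linear Programming Circuit," *IEEE Transactions on Circuits and Systems* 33, 533–541 (1986).
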